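# Exact linearization of two-phase propensity score estimators in self-selected samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimates from a self-selected sample are biased when participation depends on the study variable. Chen and Kim (2014) corrected this bias by contacting the respondents a second time, and derived the consistency and asymptotic variances of their estimators from the sandwich formula. We give a simpler, self-contained proof. One identity for the logistic weights shows that each estimator *equals* its linear approximation with the coefficient replaced by a random one. The same identity yields a consistent solution of the calibration equations. The variance formulas for the direct and regression estimators then follow as instances of a single formula.

## 1. Introduction

People who agree to answer a survey often differ from those who refuse in the very item being measured. Demographic weighting then leaves a bias. A response model that contains the study variable can remove this bias, but the parameters of such a model must be estimated from additional information.

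Calibration is a common way to use that information. Deville and Särndal (1992) showed that calibration equations are solvable with probability tending to one and that the resulting estimators are asymptotically equivalent to a regression estimator. Kott (2006) studied calibration for nonresponse. Chang and Kott (2008) and Kott and Chang (2010) allowed the variables in the response model to differ from the calibration variables. Kim and Riddles (2012) developed linearization theory for propensity score estimators. Kim and Im (2014) and Miao, Li and Sun (2021) used callbacks to nonrespondents.

Chen and Kim (2014), hereafter CK, recontacted the respondents instead. The main result, in their Section 3, is that the resulting estimators are consistent and have explicit asymptotic variances, each a sum of two components. Their derivation takes consistency and the sandwich formula from the general theory of estimating equations, for which see Jacod and Sørensen (2018). It then inverts a partitioned Jacobian and linearizes the estimators one at a time.

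In this paper, we obtain all of these formulas from one exact identity, equation (3.5) below. The proof needs no theorem on estimating equations, no Taylor remainder and no partitioned inverse. An elementary inequality replaces the uniform law of large numbers. Brouwer's theorem is used once, to show that the equations have a solution, which CK take for granted.

The individual devices are classical. Our identity is an explicit form of the mean value argument used for a single calibration step by Kott and his coauthors; see Kott and Liao (2015). Brouwer's theorem has been applied to estimating equations at least since Aitchison and Silvey (1958). The split into two variance components is CK's. Our contribution is to arrange the argument so that one calculation gives existence, rate and linearization, for both phases and all the estimators together.

## 2. Basic setup

Consider a population $U=\{1,\dots,N\}$ with fixed values $(x_i,y_{1i},y_{2i})$, where $x_i\in\mathbb R^p$ and $y_{ki}$ is the study variable at the $k$th contact. A probability sample $A$ is drawn with weights $\omega_i=1/\operatorname{pr}(i\in A)$. The respondents to the two contacts form the sets $A_2\subset A_1\subset A$, with indicators $\delta_{1i}$ and $\delta_{2i}$. Put

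$$
h_{ki}=(1,x_i',y_{ki})',\qquad g_{1i}=(0,x_i',y_{1i},1)',\qquad g_{2i}=(1,x_i',y_{2i},0)'.
$$

The two response models are logistic with common slopes. For $\Phi=(\phi_0^*,\phi_1',\phi_2,\phi_0)'$, let

$$
\pi_{ki}(\Phi)=\{1+\exp(-g_{ki}'\Phi)\}^{-1},\qquad k=1,2. \tag{2.1}
$$

Write $\Phi^\circ$ for the true value and $\pi_{ki}=\pi_{ki}(\Phi^\circ)$. Thus $\operatorname{pr}(\delta_{1i}=1\mid A)=\pi_{1i}$ for $i\in A$, and $\operatorname{pr}(\delta_{2i}=1\mid A,A_1)=\pi_{2i}$ for $i\in A_1$. CK estimate $\Phi$ by a solution $\widehat\Phi$ of

$$
\frac1N\sum_{i\in A_1}\omega_i\Big\{\frac{\delta_{2i}}{\pi_{2i}(\Phi)}-1\Big\}h_{1i}=0,\qquad
\frac1N\sum_{i\in A_1}\frac{\omega_i}{\pi_{1i}(\Phi)}-1=0. \tag{2.2}
$$

Let $\hat\pi_{ki}=\pi_{ki}(\widehat\Phi)$. For any two population variables $a$ and $b$ of the same dimension, define

$$
\hat\theta(a,b)=\frac1N\sum_{i\in A_1}\frac{\omega_i}{\hat\pi_{1i}}\Big(a_i+\frac{\delta_{2i}}{\hat\pi_{2i}}\,b_i\Big),\qquad
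\theta(a,b)=\frac1N\sum_{i\in U}(a_i+b_i). \tag{2.3}
$$

The direct estimators of CK are $\hat\theta_1=\hat\theta(y_1,0)$ and $\hat\theta_2=\hat\theta(0,y_2)$. We omit the pair $(a,b)$ when it is fixed.

For a population variable $z$, write

$$
P_0z=\frac1N\sum_{i\in U}z_i,\qquad
P_1z=\frac1N\sum_{i\in A_1}\frac{\omega_iz_i}{\pi_{1i}},\qquad
P_2z=\frac1N\sum_{i\in A_2}\frac{\omega_iz_i}{\pi_{1i}\pi_{2i}}.
$$

The response models give

$$
E(P_2z\mid A,A_1)=P_1z,\qquad E(P_1z)=P_0z. \tag{2.4}
$$

At the true parameter, the estimator (2.3) and the left sides of (2.2) become

$$
\tilde\theta=P_1a+P_2b,\qquad
u=\begin{pmatrix}(P_2-P_1)(\pi_1h_1)\\ P_11-1\end{pmatrix}.
$$

We also need the matrices

$$
\widetilde M=\begin{pmatrix}P_2\{\pi_1(1-\pi_2)h_1g_2'\}\\ P_1\{(1-\pi_1)g_1'\}\end{pmatrix},\qquad
\widetilde m=P_1\{(1-\pi_1)ag_1'\}+P_2\big[b\{(1-\pi_1)g_1+(1-\pi_2)g_2\}'\big].
$$

Their expectations $M$ and $m$ are obtained by replacing $P_1$ and $P_2$ with $P_0$.

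Limits are taken along a sequence of populations with $\Phi^\circ$ fixed. The number $n\to\infty$ is nonrandom, typically the expected size of $A$. We write $|\cdot|$ for the Euclidean or operator norm. CK list no regularity conditions, so we state the usual ones behind a sandwich formula.

**(C1)** $\tilde\theta-\theta$ and $u$ are $O_p(n^{-1/2})$, while $\widetilde M-M$ and $\widetilde m-m$ are $o_p(1)$.

**(C2)** For some $\rho>0$, $P_0\Gamma=O(1)$, where
$$
\Gamma=(|h_1|+|a|+|b|)(\ell_1+\ell_2+\ell_1\ell_2),\qquad \ell_k=(1-\pi_k)|g_k|^2e^{\rho|g_k|}.
$$

**(C3)** $M$ is invertible and $|M^{-1}|=O(1)$.

The inverse in (C3) already appears in CK's formulas. Condition (C1) involves only linear statistics with the true weights, and it does not require a particular design or independent responses.

To see that (C1) and (C2) are mild, let $a$ and $b$ be linear in $v=(1,x',y_1,y_2)'$ with bounded coefficients, as they are in every application below. Then (C2) holds if $P_0e^{c|v|}=O(1)$ for some $c>0$. For (C1), suppose that units respond independently at each contact and that the design is Poisson or stratified simple random sampling with $\omega_i\le KN/n$. Conditioning on $A$ gives

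$$
\operatorname{var}(P_kz)\le Kn^{-1}P_0\{z^2/(\pi_1\pi_2)\},\qquad k=1,2.
$$

By Chebyshev's inequality, (C1) then holds if $P_0\{|v|^4/(\pi_1\pi_2)\}=O(1)$.

## 3. Main results

We first treat a general pair $(a,b)$ and then specialize. Call $\widehat\Phi$ a *consistent solution* if it solves (2.2) with probability tending to one and converges in probability to $\Phi^\circ$. Define

$$
\Lambda=\Lambda(a,b)=(\Lambda_1,\Lambda_2)=mM^{-1},\qquad L=\tilde\theta-\Lambda u,
$$

where $\Lambda_2$ is the last column of $\Lambda$.

**Theorem.** *Assume (C1)–(C3).*

(i) *A consistent solution exists. In particular, if (2.2) has at most one solution, that solution is consistent.*

(ii) *For every consistent solution, $\hat\theta-\theta=O_p(n^{-1/2})$ and*
$$
\widehat\Phi-\Phi^\circ=M^{-1}u+o_p(n^{-1/2}),\qquad \hat\theta=L+o_p(n^{-1/2}). \tag{3.1}
$$

(iii) *The linear term satisfies $E(L)=\theta$ and*
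$$
\operatorname{var}(L)=\operatorname{var}\{P_1(a+b-\Lambda_2)\}+\operatorname{var}\{(P_2-P_1)(b-\pi_1\Lambda_1h_1)\}. \tag{3.2}
$$

*Proof.* Put $t=\Phi-\Phi^\circ$ and $\kappa(z)=\int_0^1e^{-\lambda z}\,d\lambda$, so that $e^{-z}=1-z\kappa(z)$. By (2.1), the ratio of the weight at $\Phi$ to the true weight is

$$
r_k=\frac{\pi_k}{\pi_k(\Phi)}=\pi_k+(1-\pi_k)e^{-g_k't}=1-s_k't,\qquad
s_k=s_k(t)=(1-\pi_k)\,\kappa(g_k't)\,g_k. \tag{3.3}
$$

Hence $r_1r_2=1-(s_1+r_1s_2)'t$. At $\Phi$, the left sides of (2.2) and the estimator (2.3) are

$$
u(t)=\begin{pmatrix}P_2(\pi_1h_1r_2)-P_1(\pi_1h_1)\\ P_1r_1-1\end{pmatrix},\qquad
\tilde\theta(t)=P_1(ar_1)+P_2(br_1r_2). \tag{3.4}
$$

Substituting (3.3) gives, for every $t$ and without remainder,

$$
u(t)=u-\widetilde M(t)\,t,\qquad \tilde\theta(t)=\tilde\theta-\widetilde m(t)\,t, \tag{3.5}
$$

where

$$
\widetilde M(t)=\begin{pmatrix}P_2(\pi_1h_1s_2')\\ P_1(s_1')\end{pmatrix},\qquad
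\widetilde m(t)=P_1(as_1')+P_2\{b(s_1+r_1s_2)'\}.
$$

Since $\kappa(0)=1$, we have $\widetilde M(0)=\widetilde M$ and $\widetilde m(0)=\widetilde m$.

Next, $0<\kappa(z)\le e^{|z|}$, $|\kappa(z)-1|\le|z|e^{|z|}$ and $|g_k|\ge1$. For $|t|\le\rho$, it follows that

$$
|s_k(t)|\le\ell_k,\qquad |s_k(t)-s_k(0)|\le|t|\ell_k. \tag{3.6}
$$

Using $r_1s_2=s_2-(s_1't)s_2$ and $|h_1|\ge1$, we obtain

$$
|\widetilde M(t)-\widetilde M|+|\widetilde m(t)-\widetilde m|\le K_N|t|,\qquad K_N=P_1\Gamma+P_2\Gamma.
$$

By (2.4) and (C2), $E(K_N)=2P_0\Gamma=O(1)$, so $K_N=O_p(1)$. With (C1), this gives

$$
|\widetilde M(t)-M|+|\widetilde m(t)-m|\le o_p(1)+O_p(1)\,|t|\qquad\text{for all }|t|\le\rho, \tag{3.7}
$$

where neither stochastic term depends on $t$.

For (i), consider the ball $|t|\le n^{-1/4}$. By (3.7) and (C3), with probability tending to one, $\widetilde M(t)$ is invertible throughout this ball and $|\widetilde M(t)^{-1}|\le2|M^{-1}|$. Since $u=O_p(n^{-1/2})$, the continuous map $t\mapsto\widetilde M(t)^{-1}u$ sends the ball into itself with probability tending to one. Brouwer's theorem states that a continuous map of a closed Euclidean ball into itself has a fixed point. By (3.5), that point satisfies $u(t)=0$.

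For (ii), let $\hat t=\widehat\Phi-\Phi^\circ$. By (3.7), $\widetilde M(\hat t)=M+o_p(1)$ and $\widetilde m(\hat t)=m+o_p(1)$. Since $u(\hat t)=0$, identity (3.5) gives the exact equalities

$$
\hat t=\widetilde M(\hat t)^{-1}u,\qquad
\hat\theta=\tilde\theta-\widetilde m(\hat t)\,\widetilde M(\hat t)^{-1}u \tag{3.8}
$$

with probability tending to one. Now $m=O(1)$ by (C2) and $M^{-1}=O(1)$ by (C3), so the coefficients of $u$ in (3.8) are $M^{-1}+o_p(1)$ and $-\Lambda+o_p(1)$. Condition (C1) then gives (3.1) and the stated rate.

For (iii), regroup $L$ as

$$
L=\Lambda_2+P_1(a+b-\Lambda_2)+(P_2-P_1)(b-\pi_1\Lambda_1h_1).
$$

The second term is a function of $(A,A_1)$ with mean $\theta-\Lambda_2$. By (2.4), the third has mean zero given $(A,A_1)$. The two terms are therefore uncorrelated. ∎

As in CK, the asymptotic variance means the variance of the linear term. For scalar $\hat\theta$ with $n\operatorname{var}(L)$ bounded away from zero, (3.1) transfers any central limit theorem for $L$ to $\hat\theta$.

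We now read off CK's formulas, assuming the conditions for each pair used. The matrix that they invert is $NM$. Their coefficients $(B_{1,y},B_{2,y})$ are $\Lambda(y_1,0)$, and their $(D_{1,y},D_{2,y})$ are $\Lambda(0,y_2)$.

For the pair $(y_1,0)$, the variance of $L=\tilde\theta-\Lambda u$ is CK (3.4), and (3.2) becomes

$$
\operatorname{var}(\hat\theta_1)\cong\operatorname{var}\{P_1(y_1-B_{2,y})\}+\operatorname{var}\{(P_2-P_1)(\pi_1B_{1,y}h_1)\},
$$

which is CK (3.5). Moreover, by (3.1), the linear term of $(\hat\theta_1-\theta_1,\widehat\Phi-\Phi^\circ)$ is the solution $w$ of

$$
\begin{pmatrix}1&m\\0&M\end{pmatrix}w=\begin{pmatrix}\tilde\theta-\theta_1\\u\end{pmatrix}.
$$

By (3.5), $-m$ and $-M$ are the expected derivatives of $\tilde\theta(t)$ and $u(t)$ at $t=0$. Thus $\operatorname{var}(w)$ is the joint sandwich matrix CK (3.3).

For the pair $(0,y_2)$, the variance of $L$ is CK (3.6), and (3.2) becomes

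$$
\operatorname{var}(\hat\theta_2)\cong\operatorname{var}\{P_1(y_2-D_{2,y})\}+\operatorname{var}\{(P_2-P_1)(y_2-\pi_1D_{1,y}h_1)\},
$$

which is CK (3.7).

The two-phase regression estimator CK (3.8) is

$$
\hat\theta_{2,\mathrm{Reg}}=\hat\theta(0,y_2)-\widehat C\,\hat\theta(-h_1,h_1).
$$

Let $\widehat C$ be any coefficient with a probability limit $C$, such as CK's least squares or design-optimal choice. The target of $\hat\theta(-h_1,h_1)$ is zero, so this factor is $O_p(n^{-1/2})$ by the theorem. Since (2.3) is linear in the pair,

$$
\hat\theta_{2,\mathrm{Reg}}=\hat\theta(Ch_1,\;y_2-Ch_1)+o_p(n^{-1/2}).
$$

Conditions (C1) and (C2) are preserved under fixed linear combinations of pairs. The theorem therefore applies with $\Lambda=\Lambda(0,y_2)-C\{\Lambda(0,h_1)-\Lambda(h_1,0)\}$ and gives

$$
\operatorname{var}(\hat\theta_{2,\mathrm{Reg}})\cong\operatorname{var}\{P_1(y_2-\Lambda_2)\}+\operatorname{var}\{(P_2-P_1)(y_2-Ch_1-\pi_1\Lambda_1h_1)\}.
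$$

This is CK's formula, in which $D_{2,\mathrm{Reg}}=\Lambda_2$ and $D_{1i,\mathrm{Reg}}=\Lambda_1+C/\pi_{1i}$.

**Remark 3.1.** The coefficients have a simple form. Reading the last column of $\Lambda M=m$, and then the other columns, gives

$$
\Lambda_2=\frac{P_0\{(1-\pi_1)(a+b)\}}{P_0(1-\pi_1)},\qquad
\Lambda_1=P_0\{(1-\pi_1)(a+b-\Lambda_2)h_1'+(1-\pi_2)bh_2'\}\,J^{-1},
$$

where $J=P_0\{\pi_1(1-\pi_2)h_1h_2'\}$. Thus $\Lambda_2$ is the mean of $a+b$ weighted by the probability of refusing the first contact. In particular, $D_{2,\mathrm{Reg}}=D_{2,y}$, so the regression adjustment changes only the second variance component.

**Remark 3.2.** CK speak of *the* solution of (2.2). When there are several, they need not all be consistent, so part (i) cannot be extended to all solutions under (C1)–(C3).

For an example, take $A=U$, no $x$, independent responses and $\Phi^\circ=0$. Let $y_2$ equal $-1,0,1$ in proportions $\frac12,\frac14,\frac14$, and let $y_1=y_2^2$. The covariance of $y_1$ and $y_2$ is $-1/16$, so (C1)–(C3) hold with $n=N$. The first equation of (2.2) reduces to a quadratic in $\xi=e^{-\phi_2}$, whose limit $\xi^2-3\xi+2=0$ has the simple roots $1$ and $2$. Along the second root, $e^{-\phi_0}\to4/7$ and $\hat\theta_1\to45/56$ in probability, whereas $\theta_1=3/4$.

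The usual identification assumption excludes such roots. Suppose that $u(t)-Eu(t)=o_p(1)$ for each $|t|\le\rho$, and that $\liminf_N\inf_{\varepsilon\le|t|\le\rho}|Eu(t)|>0$ for each $\varepsilon>0$. On this ball, $r_k$ is Lipschitz with constant $\ell_k$, so $u(t)$ and $Eu(t)$ are Lipschitz with constants $K_N$ and $E(K_N)$. A finite net makes the convergence uniform, and every solution in the ball is then consistent.

**Remark 3.3.** The logistic form enters only through (3.3) and (3.6). For another smooth link, put $s_k(t)=-\int_0^1\nabla r_k(\lambda t)\,d\lambda$, replace $(1-\pi_k)g_k$ by $s_k(0)$, and let $\ell_k$ be any bound satisfying (3.6). The proof is unchanged.

If the population is itself a random sample from a superpopulation, the theorem applies conditionally on its values. When $\Lambda$ has a nonrandom limit, substituting that limit changes $L$ by $o_p(n^{-1/2})$. The proof of (iii) then gives $E(L)=E(a+b)$ and (3.2) with unconditional variances, provided these are finite.

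## 4. Use of population auxiliary information

When $\overline X=P_0x$ is known, CK also consider the estimators

$$
\hat\theta_1-\widehat G\{\hat\theta(x,0)-\overline X\},\qquad
\hat\theta_2-\widehat G_1\hat\theta(-h_1,h_1)-\widehat G_2\{\hat\theta(0,x)-\overline X\},
$$

whose coefficients have probability limits $G$, $G_1$ and $G_2$. By the theorem, every factor multiplying an estimated coefficient is $O_p(n^{-1/2})$. Up to $o_p(n^{-1/2})$, the two estimators therefore equal

$$
\hat\theta(y_1-Gx,\;0)+G\overline X,\qquad
\hat\theta(G_1h_1,\;y_2-G_1h_1-G_2x)+G_2\overline X.
$$

Applying (3.1) to these two pairs gives the expansions in Section 4 of CK, and (3.2) gives their variances.

## 5. Concluding remarks

The estimators of CK are exactly linear in the calibration error $u$, with the random coefficient displayed in (3.8). Their consistency and asymptotic variances follow once this coefficient is shown to stabilize, and that takes only the inequality (3.6) and Markov's inequality. Treating every estimator as a pair $(a,b)$ removes the need for separate linearizations.

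The theorem covers consistency, linearization and asymptotic variance. We have not examined CK's plug-in variance estimators, their informal efficiency comparison of $\hat\theta_1$ with $\hat\theta_2$, or their remark on measurement error.
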